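# ON SMOOTH AND POLYNOMIAL CLASSIFICATION ALGORITHMS UNDER SATURATED UNIVERSAL RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

UDC 519.95

This note belongs to the algebraic approach to classification [1], in which a correct algorithm is assembled from heuristic ones by correcting operations, classically polynomials. Rudakov [2] expressed the universal restrictions on such operations by complete admissible categories of mappings of $q\times l$ matrices. He regarded this class as too wide for detailed study and treated two subclasses, the symmetric and the functional categories. Their relationship was examined further in [3], and both were described by preserved predicates in [4]. Three questions lie behind this work: which restrictions exist, whether their morphisms can be written explicitly, and when polynomials suffice.

We answer these questions for *saturated* categories. These are the admissible categories that contain all entrywise mappings and in which membership can be tested on finite sets of arguments. They include both classes of [2], which form a vanishing fraction of them as $ql$ grows. Restrictions that forbid some entrywise mappings, such as monotonicity, are not considered.

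Theorem 1 classifies the saturated categories and describes their bases. The main result is Theorem 2: in each of them, all infinitely differentiable morphisms of real matrices are given by one explicit formula, built from a computable finite list of weighted hypergraphs. Consequently, a problem has a smooth solution in such a category if and only if it has a polynomial one. Solvable problems with neither exist already for $2\times3$ matrices, and it is decidable whether a given saturated category has any. Under a further condition, called tautness, Theorem 4 gives a local linear criterion for this.

For symmetric categories Theorem 2 follows by averaging, and for compact groups there is Schwarz's theorem on smooth invariants [5]. Our restrictions are in general noninvertible, like the network symmetries in [6], so there is no group to average over. Nor do linear functional equations in general have enough polynomial solutions. The equation $f(2x,y/3)=f(x,y)$ has the smooth solution $\exp(-|x|^{-\log3}|y|^{-\log2})$, while its polynomial solutions are constant. Theorem 3 excludes this phenomenon for every finite linear system whose substitutions only permute and identify variables. Finite generation of the *polynomial* solutions of such systems follows from [7] and [8]. The new step is the passage to all smooth solutions.

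Let $S$ be the set of the $n=ql$ cells. Sets of values are assumed nonempty. The category $\Psi^{q,l}$ consists of the spaces $\mathfrak C^p(A)=(A^p)^S$ and all mappings between them. A subcategory with the same objects is *admissible* if it is closed under products $u\times v$ and diagonalizations $x\mapsto u(x,\dots,x)$.

DEFINITION 1. An admissible category is *saturated* if it contains

(a) every *entrywise* mapping $x\mapsto f\circ x$, where $f\colon A^p\to B^{p'}$, and

(b) every mapping that agrees with some morphism on each finite set of arguments.

Condition (a) says that the least functional category is included, and it implies completeness in the sense of [2]. Adjoining the mappings in (b) does not change what can be done with finite data. By (a), $\mathfrak C^p(A)$ is isomorphic to $\mathfrak C(A^p)$, so it suffices to consider mappings $A^S\to B^S$. Finitely many morphisms on $A^S$ can be combined into one, with values in a product.

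A *problem* is a finite list of pairs $(x^\nu,y^\nu)\in A^S\times B^S$. A *solution* is a morphism $u$ with $u(x^\nu)=y^\nu$ for all $\nu$. For $|A|>1$, a nonempty set $X\subseteq A^S$ is a *base* if every matrix in $A^S$ is the value of a morphism on a tuple from $X$.

Let $S'$ be a second copy of $S$. For a partition $\pi$ of $S\sqcup S'$, let $R_\pi$ consist of the pairs of matrices $(x,y)$ that are constant on its blocks, with $x$ placed on $S$ and $y$ on $S'$. Intersections, transposes and compositions of these relations have the same form. This defines three operations on partitions.

DEFINITION 2. A *closed system* is a set $M$ of partitions that is closed under these operations and contains the partitions defining equality and the full relation. The category $\Psi_M$ consists of the mappings that preserve $R_\pi$ for all $\pi\in M$. We write $(x,i)\sim(y,k)$ if $(x,y)\in R_\pi$ for some $\pi\in M$ joining $i$ to $k'$.

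This is an equivalence on $A^S\times S$. Its classes are denoted by $[x,i]$.

THEOREM 1. *The correspondence $M\mapsto\Psi_M$ is an order-reversing bijection from closed systems onto saturated categories. A mapping $u$ belongs to $\Psi_M$ if and only if $u(x)_i$ depends only on $[x,i]$. A set $X$ is a base if and only if no $\pi\in M$ that joins some $i$ to some $k'$ with $k\ne i$ satisfies $(x,x)\in R_\pi$ for all $x\in X$.*

The proof uses the standard Galois correspondence between operations and relations. That binary relations suffice is an instance of the phenomenon found by Baker and Pixley [9].

PROOF. Suppose that $(x,y)\in R_\pi$, where $\pi\in M$ joins two cells $i,k\in S$. Composing $R_\pi$ with its transpose and intersecting with equality shows that $(x,i)\sim(x,k)$. Conversely, if $(x,i)\sim(x,k)$, then such a $\pi$ exists for every $y$: intersect a witnessing relation with equality and compose with the full relation. The same holds on $S'$. The description of morphisms follows. In particular, $\kappa(x)_i=[x,i]$ is a morphism.

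Clearly $\Psi_M$ is saturated. Suppose that it preserves $R_\pi$, and take a pair $(x,y)$ whose level sets are the blocks of $\pi$. Applying $\kappa$ shows that any two points of a block are joined by some $\rho\in M$ with $(x,y)\in R_\rho$. Such a $\rho$ refines $\pi$. Hence $R_\pi$ is an intersection of relations from $M$, and $\pi\in M$. Thus $\Psi_M$ determines $M$.

Now let $\Psi$ be saturated, and let $M$ be the closed system of partitions that it preserves. Given $x,y\in A^S$, combine finitely many morphisms into a morphism $u$ for which the partition $\rho$ into level sets of $(ux,uy)$ is the finest possible. Then $(vx,vy)\in R_\rho$ for every morphism $v$, including the identity. Every pair in $R_\rho$ is an entrywise image of $(ux,uy)$, so $\rho\in M$. Therefore $u(x)_i=u(y)_k$ implies $(x,i)\sim(y,k)$. Combining morphisms again, we obtain one $u$ with this property for all $x,y$ in a given finite set. On that set any $w\in\Psi_M$ is an entrywise image of $u$. By (b), $\Psi=\Psi_M$.

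Finally, a partition as in the last assertion forces equal outputs in cells $i$ and $k$. If there is none, then, since $M$ is finite, some tuple $x$ of matrices from $X$ has pairwise distinct classes $[x,i]$. Any output can be prescribed on it. ∎

REMARK 1. For $n\ge3$ there are at least $2^{2^{n-1}-1}$ saturated categories. Indeed, take any family of two-block partitions of $S$, and require constancy on the blocks of each to be preserved. Different families give different categories, since no condition is imposed at a two-valued matrix whose level sets form a partition outside the family. Counting generating sets and signatures shows that only $2^{O(n^3)}$ categories are symmetric or functional.

We turn to *real* problems, those with $A=\mathbb R^p$ and $B=\mathbb R$. Smooth will mean $C^\infty$. Let $\pi_1(i)$ and $\pi_2(i)$ be the blocks of $\pi$ containing $i$ and $i'$. By Theorem 1, a mapping $u=(u_i)$ is a morphism exactly when

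$$u_i(z\circ\pi_1)=u_k(z\circ\pi_2)\qquad(\pi\in M,\ \pi_1(i)=\pi_2(k),\ z\in A^\pi).\tag{1}$$

DEFINITION 3. A saturated category is *polynomially complete* if every solvable real problem has a polynomial solution.

REMARK 2. A solvable real problem always has a continuous piecewise linear solution. Let $u$ be a solution and $A_0\subset\mathbb R^p$ the set of input entries. Choose a continuous piecewise linear map $e\colon\mathbb R^p\to[0,1]^{A_0}$ taking each point of $A_0$ to its unit vector, and a map $d\colon\{0,1\}^{A_0}\to\mathbb R^p$ taking these vectors back. Put $f_t(a)=d(\mathbf 1_{e(a)>t})$. The Lovász extension [10], $x\mapsto\int_0^1u(f_t\circ x)\,dt$, is continuous and piecewise linear, satisfies (1), and agrees with $u$ on $A_0^S$.

EXAMPLE. For $2\times3$ matrices put $T_1=\{x_{21}\}$, $T_2=\{x_{22}\}$ and $T_3=\{x_{21},x_{22},x_{23}\}$. The mappings

$$u(x)_{1j}=f(x_{1j},T_j),\qquad u(x)_{2j}=g(x_{2j}),$$

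with arbitrary $f$ and $g$, form a saturated category. The matrix $x$ with rows $(0,0,0)$ and $(1,2,3)$ is by itself a base. If $u$ is differentiable, so is the symmetric function $\phi(a,b,c)=f(0,\{a,b,c\})$. Differentiating $\phi(a,a,b)=\phi(a,b,b)$ in $b$ at $b=a$ shows that the gradient of $\phi$ vanishes on the diagonal. Hence $u(x)_{11}=u(x)_{12}$. Thus polynomial correction can fail even on a base. This calculation is familiar from the Ran space [11, §3.4]; see [12] for related examples.

DEFINITION 4. A *weighted hypergraph of order* $r\ge0$ is a real array $c=(c_{i,s})$, $i\in S$, $s\in S^r$. For $h\colon A^r\to\mathbb R$ put

$$(c*h)(x)_i=\sum_{s\in S^r}c_{i,s}\,h(x_{s_1},\dots,x_{s_r}).$$

The hypergraph is *compatible* with $M$ if

$$\sum_{s:\ \pi_1\circ s=w}c_{i,s}=\sum_{s:\ \pi_2\circ s=w}c_{k,s}\qquad(\pi\in M,\ \pi_1(i)=\pi_2(k),\ w\in\pi^r).\tag{2}$$

Mappings of a similar form serve as a model of network dynamics in [13]. If $c$ is compatible, then $c*h$ satisfies (1) for every $h$.

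THEOREM 2. *From a closed system $M$ one can compute a finite list $\mathcal C$ of compatible hypergraphs, with rational weights, having the following property. For every $p\ge1$, the smooth morphisms $\mathfrak C^p(\mathbb R)\to\mathfrak C(\mathbb R)$ of $\Psi_M$ are exactly the mappings*

$$u=\sum_{c\in\mathcal C}c*h_c\tag{3}$$

*with arbitrary smooth functions $h_c$. The polynomial morphisms are exactly those obtained with polynomial $h_c$.*

COROLLARY. *In a saturated category, the polynomial morphisms of real matrices are dense among the smooth ones in the $C^\infty$ topology. A real problem has a smooth solution if and only if it has a polynomial one, and for rational data this is decidable. Polynomial completeness of $\Psi_M$ is decidable from $M$.*

PROOF. In (3), approximate the $h_c$ by polynomials, or interpolate them at the finitely many points used by the problem. The conditions on their values at these points form a finite linear system.

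Polynomial morphisms form an algebra of functions of $[x,i]$ containing the constants. Hence $\Psi_M$ is polynomially complete exactly when they separate inequivalent pairs $(x,i)$, $(y,k)$. By (3), separation depends only on the pattern of equalities among the entries of $x$ and $y$. It therefore suffices to test entries in $\{1,\dots,2n\}$, hypergraphs $c\in\mathcal C$, and indicator functions $h$ of single words. ∎

To prove Theorem 2 we enlarge the class of unknown functions to densities. Induction on the number of variables by means of densities, restriction to diagonals and the de Rham differential is the method used by Feigin, Kanel-Belov and Khoroshkin [14] to prove Noetherianity of polynomial tensor modules. They also split the coordinates as we do, and Lemma 1 is a smooth relative of their Theorem D. In the smooth setting there is a further difficulty: some nonzero submodules contain no nonzero polynomial, for example that of the functions flat along a diagonal. Lemma 2 shows that these never arise from finite systems of our equations.

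Fix $p$. A *weighted set* is a finite set $I$ whose elements $a$ have colours $\gamma(a)\in\{1,\dots,p\}$ and integer weights $j_a\ge0$. Put $E_I=C^\infty(\mathbb R^I)$. A tuple $g=(g_1,\dots,g_p)$ of smooth functions on $\mathbb R$ acts by

$$(g^*f)(x)=f\big((g_{\gamma(a)}(x_a))_a\big)\prod_a g'_{\gamma(a)}(x_a)^{j_a}.$$

The *multiplicities* of a monomial $x^\alpha\in E_I$ are the numbers $\alpha_a+j_a$.

A *test function* $K$ is a smooth function of a finite set $Z$ of coloured variables, symmetric within each colour. Divide $Z$ into groups $Z_a$, where $Z_a$ consists of $\alpha_a+j_a$ variables of colour $\gamma(a)$. Differentiate $K$ once in each of $j_a$ variables of every $Z_a$, and then set all variables of $Z_a$ equal to $x_a$. Denote the result by $t_Kx^\alpha$. If no such division exists, put $t_Kx^\alpha=0$. Only finitely many monomials contribute, so $t_K$ extends to $E_I$ through Taylor series at $0$.

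For $K=\prod_bz_b$, the operator $t_K$ is the projection $\Pi_Z$ onto a multihomogeneous Taylor component. In general $t_K=t_K\Pi_Z$.

DEFINITION 5. A *module* is a real vector space with a linear operator $t_K$ for each test function $K$. No relations or topology are imposed. Homomorphisms are the linear maps commuting with these operators. A module $V$ is *polynomially generated* if $V=\sum_Kt_KV$.

This property passes to quotients and extensions. For a submodule of a finite sum of spaces $E_I$, it says that every element is a finite sum of terms $t_KP$ with polynomials $P\in V$.

A closed subspace of $E_I$ stable under all $g^*$ is a submodule. A continuous linear map between such subspaces that commutes with all $g^*$ is a homomorphism. To see this, note first that $\Pi_Zf$ is obtained by differentiating $g^*f$ in the parameters at $\varepsilon=0$, where $g=(\varepsilon_1x,\dots,\varepsilon_px)$. Next, $t_K=g^*\Pi_Z$ for $K=\prod_bg_{\gamma(b)}(z_b)$. By polarization such products span a dense set of test functions on $Z$, and $t_Kf$ is continuous in $K$.

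Let $\theta$ be any product of differences of equally coloured variables. By Hadamard's lemma, $\theta E_I$ is defined by the vanishing of derivatives on hyperplanes. It is closed and stable under all $g^*$, hence a submodule. Let $\Delta_I$ be the product of all such differences, each taken once.

Suppose that all weights of $I$ are positive. Form $I^\circ$ by changing the weights $1$ to $0$, and let $\partial_I=\prod_{j_a=1}\partial/\partial x_a$. This is a surjective homomorphism $E_{I^\circ}\to E_I$. Put

$$E_I^N=\partial_I(\Delta_I^NE_{I^\circ}).$$

A *standard module of level* $m$ is a finite direct sum $F$ of modules $E_I$ with positive weights and $|I|=m$. The corresponding sum of the $E_I^N$ is denoted by $F^N$.

A *combinatorial map* $F\to F'$ between standard modules of level $m$ is a matrix of linear combinations of renamings of variables that preserve colours and weights. It is a homomorphism and takes $F^N$ into $F'^N$. The letter $e$ will denote idempotent combinatorial maps. By Maschke's theorem, the summands $eF$ with combinatorial maps form a semisimple abelian category whose objects have finite length. We shall use the following fact:

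$$\text{a combinatorial map that kills all polynomials in }F^N\text{ has all coefficients zero.}\tag{4}$$

Indeed, by continuity it kills $F^N$. Each $E_I^N$ contains a nonzero function supported near a point with distinct coordinates, and the renamings of this function have disjoint supports.

Let $\mathcal J_m$ be the set of test functions $K$ for which $t_K$ kills every $E_I$ with $|I|<m$. Write $\mathcal J_mV=\sum_{K\in\mathcal J_m}t_KV$.

LEMMA 1. *Let $V$ be a submodule of a standard module $F$ of level $m$. There exist $e$ and $N$ such that $eF^N\subseteq\mathcal J_mV$ and all polynomials in $V$ lie in $eF$. In particular, $V\subseteq eF$ if $V$ is polynomially generated.*

PROOF. For $m=0$ the space $F$ is finite-dimensional and test functions without variables act as scalars, so the claim is clear. Let $m\ge1$, and let $J\ge2$ bound the weights in $F$.

We first construct test functions. Fix a coloured set $I$ of size $m$ and pairwise distinct integers $\lambda_a\ge J$. Let $Z=\bigsqcup Z_a$, where $Z_a$ has $\lambda_a$ variables of colour $\gamma(a)$, and put $r=|Z|$. Let $y_a$ be the mean of the variables in $Z_a$, and let $L$ be the subspace where the variables in each group coincide. For a function symmetric in each group, let $\ell_j$ denote differentiation in $j_a$ variables of each $Z_a$, followed by restriction to $L$.

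For $j\in\{0,2,\dots,J\}^I$ put $Q_j=\prod_a\sum_{b\in Z_a}(z_b-y_a)^{j_a}$. By the Leibniz rule, $\ell_{j'}(f(y)Q_j)$ vanishes unless $j'\ge j$, and is then a constant multiple of $\partial^{j'-j}f$. For $j'=j$ the constant is

$$\prod_a j_a!\,(j_a-1)(-1/\lambda_a)^{j_a-1}\ne0.$$

Fix $j^\circ\in\{0,2,\dots,J\}^I$ and $h\in\Delta_I^NC^\infty(\mathbb R^I)$. Solving a triangular system gives $H=\sum_jf_j(y)Q_j$ with $\ell_{j^\circ}H=h$ and $\ell_jH=0$ for all other $j\in\{0,2,\dots,J\}^I$. Each $f_j$ is a constant multiple of a derivative of $h$ of order at most $mJ$.

Let $\omega=\prod(z_b-z_{b'})^{2r}$, over the unordered pairs of equally coloured variables in different groups. Obtain $\omega_0(y)$ from $\omega$ by replacing each variable by the mean of its group. For $N$ large enough, independently of $h$, every $f_j$ is a smooth multiple of $\omega_0^{r+1}$. Then

$$H'=\big(1-(1-\omega/\omega_0)^{r+1}\big)H$$

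is a smooth multiple of $\omega$. It is symmetric in each group and has the same derivatives as $H$ along $L$ up to order $r$. Let $K$ be the sum of the copies of $H'$ over all divisions $(Z'_a)$ of $Z$ with the given sizes and colours.

Apply $t_K$ to a monomial of $E_{I'}$ with $|I'|\le m$. This involves at most $r$ differentiations and a division of $Z$ into at most $m$ groups. The summand for $(Z'_a)$ contributes zero if one of these groups meets two different sets $Z'_a$. Otherwise the two divisions coincide up to labels. Since the $\lambda_a$ are distinct, at most one summand contributes. Thus $K\in\mathcal J_m$ and $\ell_jK=\ell_jH$. Moreover, $t_K$ kills the monomial unless a colour-preserving bijection carries its multiplicities to $\lambda$.

Changing $1$ to $0$ is a bijection $j\mapsto j^\circ$ from $\{1,\dots,J\}^I$ to $\{0,2,\dots,J\}^I$. Give $I$ positive weights $j$. The chain rule gives $\partial_I\ell_{j^\circ}K=(\prod_{j_a=1}\lambda_a)\ell_jK$. We can therefore make $\ell_jK$ any prescribed $f\in E_I^N$, with $\ell_{j'}K=0$ for all other $j'\in\{1,\dots,J\}^I$. For this $K$ and every polynomial $P\in F$,

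$$t_KP=T_Pf.\tag{5}$$

Here $T_P\colon E_I\to F$ is the combinatorial map in which the coefficient of a renaming $\sigma$ is the coefficient of $\sigma(x^{\lambda-j})$ in $P$.

Now call a combinatorial map $T\colon F'\to F$ *good* if $TF'^N\subseteq\mathcal J_mV$ for some $N$. Finitely many good maps combine into a good map on the direct sum. Hence one good map has an image $eF$ containing the images of all the others. By semisimplicity $e$ factors through this map, so $eF^N\subseteq\mathcal J_mV$ for some $N$.

Suppose that $(1-e)P\ne0$ for a polynomial $P\in V$. Choose coloured variables $z_1,\dots,z_r$ matching the multiplicities of one monomial of $(1-e)P$. Let $K_0$ be the symmetrization, within colours, of $\prod_bz_b^{J2^b}$. Each monomial that admits a division of these variables is sent by $t_{K_0}$ to a positive combination of monomials with multiplicities

$$\Big(\sum_{b\in Z_a}J2^b\Big)_a,$$

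one for each division $(Z_a)$. The groups are nonempty because the weights are positive. These multiplicities are therefore pairwise distinct and at least $J$. They also determine the division, and hence the original monomial, so no cancellation occurs.

Replacing $P$ by $t_{K_0}P$, we may assume that $(1-e)P$ contains a monomial with such multiplicities $\lambda$, in a summand $E_I$. By (5), $T_P$ is good, so $(1-e)T_P=0$. Applying (5) to $(1-e)P$ now shows that $T_{(1-e)P}$ kills $E_I^N$. It has a nonzero coefficient, contrary to (4). ∎

LEMMA 2. *There is a class of polynomially generated modules that contains all $E_I$ and is closed under extensions, kernels and cokernels.*

PROOF. Put $\mathcal W_{-1}=\{0\}$. Call $V$ *elementary of level* $m$ if

$$eF^N\subseteq V\subseteq eF,\qquad eF/V\in\mathcal W_{m-1}$$

for some $N$, where $F$ is standard of level $m$ and $eF$ is simple with respect to combinatorial maps. Let $\mathcal W_m$ consist of the modules having a finite filtration whose factors are isomorphic to elementary modules of level at most $m$. It is closed under extensions. We prove by induction that its modules are polynomially generated, that it is closed under kernels and cokernels, and that it contains all $\theta E_I$ with $|I|\le m$.

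*Lower quotients.* Let $|I|=m$, and let $x_a-x_b$ occur in $\theta$ with exponent $\nu\ge0$. Dividing by $(x_a-x_b)^\nu$ and setting $x_a=x_b$ gives an exact sequence

$$0\to(x_a-x_b)\theta E_I\to\theta E_I\to\theta'E_{I'}\to0.$$

Here $I'$ merges $a$ and $b$ into one element of weight $j_a+j_b+\nu$, and $\theta'$ is the restriction of the remaining factors. The last map is continuous and commutes with all $g^*$. Adding factors one at a time, we obtain $E_I/\theta E_I\in\mathcal W_{m-1}$.

For positive weights, repeated integration shows that $\ker\partial_I$ is the sum of the spaces $E_{I^\circ\setminus\{a\}}$ over all $a$ with $j_a=1$. Thus $E_I/E_I^N$ is the cokernel of

$$\bigoplus_{j_a=1}E_{I^\circ\setminus\{a\}}\to E_{I^\circ}/\Delta_I^NE_{I^\circ},$$

and lies in $\mathcal W_{m-1}$. So do $F/F^N$ and its summand $eF/eF^N$.

*Generation.* Let $V$ be elementary of level $m$. The summand given by Lemma 1 contains the polynomials of $eF^N$, so by (4) it contains $eF$. Hence for all large $N$

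$$eF^N\subseteq\mathcal J_mV,\qquad V/eF^N=\ker(eF/eF^N\to eF/V)\in\mathcal W_{m-1}.\tag{6}$$

It follows that $V$, and with it every module in $\mathcal W_m$, is polynomially generated.

*Maps between elementary modules.* Let $\varphi\colon V\to V'$ be a homomorphism, where $V\subseteq eF$ and $V'\subseteq e'F'$ are elementary of levels $k,k'\le m$. We claim that $\ker\varphi$ is zero or elementary and that $\operatorname{coker}\varphi\in\mathcal W_m$.

If $k<k'$, then $\mathcal J_{k'}\varphi(V)=0$. Since $\varphi(V)$ is polynomially generated, Lemma 1 and (4) give $\varphi=0$.

If $k>k'$, then $\varphi$ kills $\mathcal J_kV$. By (6), it factors through $V/eF^N\in\mathcal W_{k-1}$. Its image and cokernel therefore lie in $\mathcal W_{k-1}$. So does $eF/\ker\varphi$, an extension of $eF/V$ by the image. Thus $\ker\varphi$ is elementary.

If $k=k'$, apply Lemma 1 to the graph $\Gamma\cong V$ in $\tilde F=F\oplus F'$. We get $\tilde e\tilde F^N\subseteq\Gamma\subseteq\tilde e\tilde F$. Write $\tilde e\tilde F\cap(0\oplus F')=e''\tilde F$. Then $e''\tilde F^N\subseteq\Gamma\cap(0\oplus F')=0$, so $e''=0$. By semisimplicity, $\varphi$ is the restriction of a combinatorial map. By (4) this map takes $eF$ into $e'F'$, and by simplicity it is zero or an isomorphism between them. In the latter case $\varphi$ is injective, and its cokernel is isomorphic to $\ker(eF/V\to e'F'/V')\in\mathcal W_{k-1}$. The claim is proved.

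*Arbitrary maps.* The claim extends to $\varphi\colon V\to W$ with $V$ elementary and $W\in\mathcal W_m$, by induction on the length of a filtration of $W$. Let $W/W_1$ be its top factor, put $V_1=\ker(V\to W/W_1)$, and let $\varphi_1\colon V_1\to W_1$ be the restriction. Then $V_1$ is zero or elementary, $\ker\varphi=\ker\varphi_1$, and

$$0\to\operatorname{coker}\varphi_1\to\operatorname{coker}\varphi\to\operatorname{coker}(V\to W/W_1)\to0$$

is exact.

For arbitrary $V\in\mathcal W_m$, use induction on the length of its filtration. Let $V/V_1$ be the top factor, let $\varphi_1=\varphi|_{V_1}$, and let $\psi\colon V/V_1\to W/\varphi(V_1)$ be the induced map. Then $\operatorname{coker}\varphi=\operatorname{coker}\psi$, and $\ker\varphi$ is an extension of $\ker\psi$ by $\ker\varphi_1$. Both lie in $\mathcal W_m$.

Finally, let $|I|=m$. If all weights are positive, $E_I$ is a direct sum of elementary modules. If $j_a=0$, then $\partial/\partial x_a$ maps $E_I$ onto the module with $j_a=1$, with kernel $E_{I\setminus\{a\}}$. Induction on the number of zero weights gives $E_I\in\mathcal W_m$. Then $\theta E_I=\ker(E_I\to E_I/\theta E_I)$ also lies in $\mathcal W_m$. The required class is $\bigcup_m\mathcal W_m$. ∎

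THEOREM 3. *Consider finitely many equations in finitely many unknowns $f_a\in C^\infty((\mathbb R^p)^{I_a})$, with $I_a$ finite. Suppose that each equation states, for some finite set $I$, that a real linear combination of functions $z\mapsto f_a(z\circ\varphi)$, with $\varphi\colon I_a\to I$, vanishes on $(\mathbb R^p)^I$. Then every solution is a finite sum of terms $t_KP$, where the $P$ are polynomial solutions and the $K$ are smooth test functions.*

PROOF. Regard $C^\infty((\mathbb R^p)^I)$ as $E_{I\times\{1,\dots,p\}}$, with zero weights and colours given by the second factor. The substitutions are continuous and commute with all $g^*$. The solution space is therefore the kernel of a homomorphism within the class of Lemma 2. ∎

It remains to obtain one finite list for all $p$. A map $\varphi\colon\{1,\dots,r'\}\to\{1,\dots,r\}$ acts on words by $s\mapsto s\circ\varphi$. Extending linearly, it takes a hypergraph $c$ of order $r$ to a hypergraph $\varphi^*c$ of order $r'$. A surjection is *ordered* if $\min\varphi^{-1}(a)$ increases with $a$. We use the theorem of Sam and Snowden [7, §8] that the words over a finite alphabet are well-quasi-ordered by the relations $s\preceq s\circ\varphi$, with $\varphi$ an ordered surjection. The next lemma makes their finiteness result effective by Buchberger's method.

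LEMMA 3. *One can compute from $M$ a finite list $\mathcal C$ of rational compatible hypergraphs such that every compatible hypergraph is a linear combination of hypergraphs $\varphi^*c$ with $c\in\mathcal C$.*

PROOF. Write (2) as $D_rc=0$, and let $G_r$ be the graph of $D_r$. Its ambient space has a basis of labelled words of length $r$. The labels are the cells in the source and the triples $(\pi,i,k)$ in the target. Order the basis first by label, with target labels highest, and then lexicographically. Ordered surjections preserve this strict order and map $G_r$ into $G_{r'}$. They generate all the $G_r$ from $G_0,\dots,G_n$, since every word over $S$ comes from a word without repetitions.

Search for $R\ge n$ such that every leading word of $G_r$ with $r\le R^2$ comes, by an ordered surjection, from a leading word of some $G_{r'}$ with $r'\le R$. Each trial is rational linear algebra, and the quoted theorem guarantees termination. Let $\mathcal G$ be the union of monic echelon bases of $G_0,\dots,G_R$.

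The elements $\varphi^*g$, with $g\in\mathcal G$ and $\varphi$ ordered, span each $G_r$. Suppose that $\varphi^*g$ and $\psi^*g'$ have the same leading word. Factoring the pair $(\varphi,\psi)$ through its image gives $\varphi=\varphi_0\chi$ and $\psi=\psi_0\chi$, where all three maps are ordered surjections and $\chi$ has at most $R^2$ values. The leading words cancel in $\varphi_0^*g-\psi_0^*g'$. By the choice of $R$, this difference is a combination of spanning elements with smaller leading words. Applying $\chi^*$ gives the same conclusion for $\varphi^*g-\psi^*g'$.

Consequently each $G_r$ has a basis of elements $\varphi^*g$ with distinct leading words. The expansion of an element $(c,0)$ involves only those whose leading word lies in the source. The corresponding $g$ have zero target component. Take for $\mathcal C$ the source components of all such $g\in\mathcal G$. ∎

No bound on the running time is asserted.

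PROOF OF THEOREM 2. Apply Theorem 3 to (1). A smooth morphism is a finite sum of terms $t_KP$, where $P=(P_i)$ is a polynomial morphism. Let the variables of $K$ have colours $\gamma_1,\dots,\gamma_r$, with $r_\gamma$ of colour $\gamma$. Put

$$c_{i,s}=\frac1{r_1!\cdots r_p!}\,\frac{\partial^rP_i}{\partial x_{s_1,\gamma_1}\cdots\partial x_{s_r,\gamma_r}}(0),\qquad h(a_1,\dots,a_r)=K(a_{1,\gamma_1},\dots,a_{r,\gamma_r}).$$

Checking on monomials gives $t_KP=c*h$. Differentiating (1) for $P$ at $0$ in the variables $z_{w_1,\gamma_1},\dots,z_{w_r,\gamma_r}$ gives (2), so $c$ is compatible.

Now apply Lemma 3 and the identity $(\varphi^*c)*h=c*h'$, where $h'(a)=h(a\circ\varphi)$. Collecting terms gives (3). A polynomial morphism is a finite sum of its components $\Pi_ZP$, and for these the functions $h$ are polynomials. The converse assertions follow from compatibility. ∎

For a large subclass, polynomial completeness can be tested without computing $\mathcal C$.

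DEFINITION 6. The category $\Psi_M$ is *taut* if there are sets $S_i\subseteq S$ such that, over every set of values, $[x,i]$ is determined by $i$ and $x|_{S_i}$, and $(x,i)\sim(y,k)$ implies $x(S_i)=y(S_k)$.

Symmetric categories are taut with $S_i=S$, and functional categories are taut with the sets of their signatures. The category in the Example is also taut.

For a taut category, $\sim$ descends to $\Omega=\bigsqcup_i\mathbb R^{S_i}$. Morphisms $\mathbb R^S\to\mathbb R^S$ become *invariant* functions on $\Omega$, that is, functions constant on classes. All points of a class have the same set of values, so classes are finite. Points $x\in\mathbb R^{S_i}$ and $y\in\mathbb R^{S_k}$ are equivalent exactly when some $\pi\in M$ *links* them. This means that $\pi$ joins $i$ to $k'$ and that $(x,y)$ is constant on the trace of each block on $S_i\sqcup S_k'$.

DEFINITION 7. Let $\xi\subset\Omega$ be a class and $a$ one of its values. An *averaging* at $(\xi,a)$ assigns to each $x\in\xi$ real weights $w^x$, with sum $1$, on the cells where $x$ equals $a$. Whenever $\pi$ links $x,y\in\xi$, the weights $w^x$ on $S$ and $w^y$ on $S'$ must give the same total to each block of $\pi$.

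This is a finite linear system. Only the pattern of equalities in $\xi$ matters, so there are finitely many systems to check.

THEOREM 4. *For a taut saturated category the following are equivalent:*

(i) *it is polynomially complete;*

(ii) *every solvable real problem has a differentiable solution;*

(iii) *there is an averaging at every pair $(\xi,a)$.*

PROOF. Clearly (i) implies (ii). Assume (ii), and obtain $\xi_t$ from $\xi$ by replacing the value $a$ by a nearby number $t$. These classes are distinct, so $f(\xi_t)$ is nonconstant for some differentiable invariant $f$. Its derivative is nonzero at some $t$. Since $\xi_t$ has the same pattern as $\xi$, we may assume that this happens at $t=a$ and that the derivative is $1$. Take for $w^x$ the partial derivatives of $f$ at $x$ in the cells with value $a$. They sum to $1$. Varying the common value on one block of a linking partition gives the remaining equations. This proves (iii).

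Assume (iii). Let $U_\varepsilon(\xi)$ be the open $\varepsilon$-neighbourhood of $\xi$ in the maximum norm, where $\varepsilon$ is less than half of every gap between values of $\xi$. It is a union of classes, because equivalent points have the same values and rounding to the values of $\xi$ preserves equivalence.

We claim that for all such $\xi$ and $\varepsilon$ there is a smooth invariant $\psi\ge0$, positive on $\xi$, with compact support in $U_\varepsilon(\xi)$. Use downward induction on the number $v$ of values of $\xi$. Consider the open set of points with more than $v$ values. By induction it is the union of the positivity sets of countably many such functions. Their sum with sufficiently small positive coefficients is a smooth invariant $\rho\ge0$, positive exactly on this set. If the set is empty, put $\rho=0$.

For each value $a$ of $\xi$ take an averaging, and put $m_a(y)=\sum_kw^x_ky_k$ for $y\in U_\varepsilon(\xi)$ near $x\in\xi$. A partition linking two points also links their roundings, so $m_a$ is invariant. The function

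$$\tau=\rho+\sum_a(m_a-a)^2$$

vanishes in $U_\varepsilon(\xi)$ exactly on $\xi$. Indeed, $\rho(y)=0$ forces $y$ to be constant on each level set of the nearby $x$, and these constants are the numbers $m_a(y)$.

Thus $\tau\ge\eta$ on the compact boundary of $U_{\varepsilon/2}(\xi)$, for some $\eta>0$. Choose a smooth $\chi\ge0$ with $\chi(0)=1$ that vanishes on $[\eta/2,\infty)$. Put $\psi=\chi\circ\tau$ on $U_{\varepsilon/2}(\xi)$ and $\psi=0$ elsewhere. This proves the claim.

Smooth morphisms therefore separate inequivalent pairs with real entries. By the Corollary so do polynomial morphisms, and the separation criterion in its proof gives (i). ∎

For a symmetric category, uniform weights give an averaging. For a functional category, one puts weight $1$ on the first cell of $S_i$ with value $a$. This explains why the obstruction in the Example does not appear in either class of [2].
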